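# FedRLW: Near-Optimal Proxy Size for Loss-Based Weighting in Nonconvex Federated Learning with Adaptive Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated learning methods weight client updates by their loss on one server-side proxy set, which is reused in every round. We determine how large this set must be to reach an $\varepsilon$-stationary point of an $L$-smooth nonconvex objective with initial gap $\Delta$, in arbitrary dimension. Proxy gradients have variance at most $\sigma^2$ in every direction. The $m$ clients of each round have heterogeneity $\zeta$ and are chosen by an adversary who sees the broadcast models but not the proxy set. We assume that some weights within $\chi^2$-divergence $\kappa$ of uniform recover the true gradient up to $\varepsilon/100$. For $\kappa\le1$ and polynomially many rounds, the required size is

$$\tilde\Theta\!\left(\frac{\sigma^2}{\varepsilon^2}\cdot\min\Big\{m,\frac{\kappa\zeta^2}{\varepsilon^2}\Big\}\cdot\frac{\sqrt{L\Delta}}{\varepsilon}\right),$$

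provided each factor exceeds a polylogarithmic threshold. For large cohorts this is $\tilde\Theta(\varepsilon^{-5})$. The upper bound is attained by **Fed**erated learning with **R**eusable **L**oss-based **W**eights (*FedRLW*), which uses the proxy set only to evaluate losses. The lower bound holds for every server, including one that trains on the proxy set with unlimited computation. It shows that making progress forces the broadcast models to reveal the proxy samples, after which dropouts alone can make those samples useless.

## 1. Introduction

In federated learning (FL), a server builds a model from the updates of whichever clients are online [2]. When the data are non-IID and availability is biased, the average update points in the wrong direction, and more rounds do not remove the error [3]. A common remedy is to keep a proxy set at the server and derive the aggregation weights from validation losses. FedLBW, by Kundroo, Singh and Kim [1], weights each returned model by its inverse loss. It reuses 1,000 proxy samples for 300 rounds on models with up to 21 million parameters, and reports strong robustness to dropouts.

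This raises a basic question: how many proxy samples does it take to correct biased participation? There are two difficulties. First, the model dimension far exceeds the proxy size, so uniform convergence gives nothing. Second, each broadcast model depends on the proxy set, and later cohorts can depend on those models. The validation losses are therefore not independent evaluations.

We answer the question for smooth nonconvex objectives, proxy noise with bounded directional variance, and adaptively chosen cohorts that some moderate reweighting can correct (Assumptions 1–5). The contributions are the following.

- **An evaluation-only algorithm.** FedRLW reaches an $\varepsilon$-stationary point in $O(L\Delta/\varepsilon^2)$ rounds. For large cohorts it needs $O(\sigma^2\kappa\zeta^2\sqrt{L\Delta}/\varepsilon^5)$ proxy samples for small $\varepsilon$, independently of the dimension (Theorem 4.1).
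- **A lower bound for all servers.** In the parameter range of the abstract, no server using polynomially many rounds improves on FedRLW by more than logarithmic factors (Theorem 5.1). The price of reuse is the square root of $L\Delta/\varepsilon^2$.
- **A hard function with uniformly small gradients.** The proof builds a chain of length $T$ whose largest gradient is only $\operatorname{polylog}T$ times the target accuracy (Lemma 5.1). For the standard chain this ratio is of order $\sqrt T$.
- **A counterexample for inverse-loss weights.** FedLBW can fail to converge even with an exact proxy loss (Proposition 3.1).

Section 2 reviews earlier work, and Section 3 presents the model and the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 draws consequences, and Section 7 concludes.

## 2. Related Works

Sageflow [4] and FedLBW [1] use inverse validation losses as weights, and FedLAW [5] learns the weights on a proxy set. MeritFed [6] is analyzed in terms of the error with which the weights minimize the population loss. The nonconvex guarantees of Bant [7] contain a heterogeneity floor and an error term for the validation loss. None of these works determines the necessary proxy size.

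Liu et al. [9], building on semi-verified learning [8], use trusted data only in the top eigenspace of the client updates. FedRLW borrows this idea. Their minimax lower bound concerns one mean estimate, and their optimization theorem concerns strongly convex objectives with IID honest clients.

In adaptive data analysis, noise addition allows $T$ queries at a $\sqrt T$ overhead [10, 11], even under a variance bound alone [12]. Our upper bound follows this principle and uses shrinking radii as in CoinPress [13]. Fingerprinting codes [14] show that the $\sqrt T$ dependence is necessary for answering queries [15, 16]. We adapt their tracing scores and the divergence form of the fingerprinting identity [17]. For bounded scalar queries, Gribelyuk et al. [18] recently obtained the optimal rate.

Livni [19] proved lower bounds for oracles that must supply accurate gradients in convex optimization. As he explains, these do not bound the cost of optimization itself, because an optimizer can succeed with inaccurate gradients. Our server is likewise free to broadcast anything, and is judged only on its final model.

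Our hard instance uses the zero-chain method and soft projections of Carmon et al. [20], and the rare informative samples of Arjevani et al. [21]. In those chains, and in Kornowski's nonsmooth chain [22], $T$ successive decreases come with a gradient bound at least of order $\sqrt T$ times the accuracy. This would inflate $\sigma^2$ by a factor $T$, so we need a different chain. Tree-structured hard functions also appear in fixed-dimension lower bounds [23].

To our knowledge, matching bounds on the size of a reused proxy set in nonconvex FL were not previously known.

## 3. FedRLW: Federated Learning with Reusable Loss-Based Weights

### 3.1 Motivation and Overview

With a small learning rate, the returned models have nearly equal losses. Inverse-loss weights are then nearly uniform and cannot remove a bias.

**Proposition 3.1.** *Let two clients have objectives $F_{1,2}(w)=3-\cos w\pm\sin w$ and data shares $3/4$ and $1/4$, so that $F(w)=3-\cos w+\frac12\sin w$. Run FedLBW from $w^0=0$ with both clients, one exact local step of size $\eta\le1/5$, and validation loss $F$. Then $|F'(w^t)|\ge1/4$ for all $t$.*

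*Proof.* The two local models are within $2\eta$ of each other, $|F'|\le1.12$, and $F\ge1.88$. Hence the weights satisfy $|\beta_1-\beta_2|\le0.6\eta$. The update is
$$w^+=w-\eta\sin w-\eta(\beta_1-\beta_2)\cos w.$$
If $|w|\le\eta$, then $|w^+|\le\eta-\eta\sin\eta+0.6\eta^2\le\eta$. On $[-1/5,1/5]$ we have $F'>1/4$. ∎

The example satisfies the assumptions of [1]. Taking $\eta=T^{-1/2}$ shows that [1, Theorem 4.1] does not hold as stated for the size-weighted objective.

FedRLW works with loss differences instead. It converts them into gradient coordinates along the directions in which the clients disagree most, averages these with noise, and chooses weights that match the result.

### 3.2 Problem Formulation

The server wants a stationary point of $F:\mathbb R^d\to\mathbb R$. It knows a loss $\ell(w;z)$ and holds a proxy set $V$ of $n$ independent samples from a distribution $\mathcal D$.

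In each round it broadcasts a model $w$. A *scheduler*, which represents client availability, then delivers a cohort of updates $g_1,\dots,g_m\in\mathbb R^d$ with mean $\bar g$. These may be gradients or rescaled local model changes. At the end the server outputs $\hat w$, and it *succeeds* if $\|\nabla F(\hat w)\|\le\varepsilon$.

Set $\alpha=\varepsilon/100$ and $\rho=1+\kappa$. The admissible weights are
$$\mathcal W=\Big\{\beta\in\mathbb R^m_{\ge0}:\ \sum_c\beta_c=1,\ \ \sum_c\beta_c^2\le\frac\rho m\Big\}.$$
Here $\rho$ is the weight concentration factor of [1]. The server knows $\kappa$ and the constants $L,L',\Delta,\sigma,\zeta$ of Section 4.1, all of which are positive.

### 3.3 FedRLW Algorithm

Define
$$T=\Big\lceil\frac{L\Delta}{\alpha^2}\Big\rceil,\qquad \bar k=\Big\lceil\frac{\kappa\zeta^2}{\alpha^2}\Big\rceil,\qquad k=\min\{m,\bar k\},\qquad I=1+\lceil\log_4(\bar k/k)\rceil,$$
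$$J=\lceil10^6kI\sqrt T\rceil,\qquad \nu^2=\frac{8TI}{J^2},\qquad R_l=400\cdot2^{I-l}\sqrt k\,\alpha .$$
Split $V$ once into batches $V_1,\dots,V_J$ of size $\lceil\sigma^2/\alpha^2\rceil$, and let $\mathcal L_j$ be the average loss on $V_j$.

**Algorithm 1 (FedRLW).** Start at $w^0=0$. For $t=0,\dots,T-1$:

1. Broadcast $w^t$ and form the matrix $G$ with columns $g_c-\bar g$. Let $U\Sigma W^\top$ be its top-$k$ singular value decomposition, with zero singular values removed.
2. Choose $\eta>0$ with $\eta L'\sum_c\|g_c\|^2\le2\alpha\Sigma_{\min}$. For each batch compute
$$Y_j=-\eta^{-1}\Sigma^{-1}W^\top\big(\mathcal L_j(w^t-\eta g_c)\big)_{c\le m}-U^\top\bar g .$$
If $G=0$, these vectors are empty.
3. Set $y_1=0$. For $l=1,\dots,I$, let $\lambda_j=\mathbf 1\{\|Y_j-y_l\|\le R_l\}$ and compute
$$(A,B)=\frac1J\sum_j\lambda_j\Big(\frac{Y_j-y_l}{R_l},\,1\Big)+(Z,Z_0),\qquad (Z,Z_0)\sim\mathcal N(0,\nu^2\mathrm{Id}).$$
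If $B<1/2$, *skip* the round by setting $w^{t+1}=w^t$. Otherwise set $y_{l+1}=y_l+R_lA/B$.
4. If the round was not skipped, take $\beta\in\arg\min_{\beta\in\mathcal W}\|U^\top G\beta-y_{I+1}\|$ and set $w^{t+1}=\sum_c\beta_c\,(w^t-g_c/L)$.

Output a uniformly random one of $w^0,\dots,w^{T-1}$. Ties and free choices are resolved by fixed rules.

### 3.4 Advantages and Limitations

Like FedLBW, the method makes $m$ forward passes over $V$ per round and takes a convex combination of client models. It needs no proxy gradients, client identities or participation probabilities. It does need the individual updates and one singular value decomposition per round. The constants are chosen for the proof and are not meant for practice.

## 4. Convergence Analysis of FedRLW

### 4.1 Assumptions

**Assumption 1 (Smoothness).** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. For $\mathcal D$-almost every $z$, $\ell(\cdot;z)$ is $L'$-smooth. No bound below depends on $L'$.

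**Assumption 2 (Proxy data).** For all $w$, $\|\mathbb E\nabla\ell(w;z)-\nabla F(w)\|\le\alpha$ and $\operatorname{Cov}(\nabla\ell(w;z))\preceq\sigma^2\mathrm{Id}$.

**Assumption 3 (Heterogeneity).** Every cohort satisfies $\frac1m\sum_c\|g_c-\bar g\|^2\le\zeta^2$.

**Assumption 4 (Coverage).** For every cohort there is an unknown $p\in\mathcal W$ with $\|\sum_cp_cg_c-\nabla F(w)\|\le\alpha$.

**Assumption 5 (Participation).** The scheduler may use the problem instance, all models broadcast so far, and its own randomness. It sees neither $V$ nor the server's randomness.

Assumption 4 says that good weights exist, as any weighting method must presume. Its tolerance leaves room for mini-batch noise and local drift.

### 4.2 Key Technical Bounds

The *transcript* $\Pi$ consists of the scheduler's randomness and all pairs $(A,B)$. It determines every model, cohort and center $y_l$. In each round, select $p$ from Assumption 4 by a fixed rule and put $\theta=U^\top Gp$.

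**Lemma 4.1 (Dimension reduction).** *Fix a transcript and a round.*

*(a) $\|\theta\|\le\sqrt{\bar k}\,\alpha$.*

*(b) If $Y$ is computed in step 2 from a fresh batch, then $\mathbb E\langle v,Y-\theta\rangle^2\le16\alpha^2$ for every unit vector $v$.*

*(c) If the round is not skipped, then $\|\sum_c\beta_cg_c-\nabla F(w^t)\|\le2\|y_{I+1}-\theta\|+3\alpha$.*

*Proof.* We have $G\mathbf 1=0$ and $\|G\|_F^2\le m\zeta^2$, and every $\beta\in\mathcal W$ satisfies $\|\beta-\mathbf 1/m\|^2\le\kappa/m$. This gives (a).

Since $W^\top\mathbf 1=0$ and $W^\top G^\top=\Sigma U^\top$, Taylor's theorem and the choice of $\eta$ put $Y$ within $\alpha$ of $U^\top(\nabla\mathcal L(w^t)-\bar g)$. By Assumptions 2 and 4, $Y-\theta$ is then within $3\alpha$ of $U^\top(\nabla\mathcal L-\mathbb E\nabla\mathcal L)$. The last vector has covariance at most $\alpha^2\mathrm{Id}$, which gives (b).

Step 4 gives $\|U^\top G(\beta-p)\|\le2\|y_{I+1}-\theta\|$. The component of $G(\beta-p)$ orthogonal to $U$ vanishes if $k=m$. Otherwise its norm is at most $\sqrt{m\zeta^2/\bar k}\cdot2\sqrt{\kappa/m}\le2\alpha$. Assumption 4 now gives (c). ∎

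**Lemma 4.2 (Reuse).** *Suppose that for every fixed transcript $\pi$, we have $|\varphi(\pi,\cdot)|\le b(\pi)$ and $\mathbb E\varphi(\pi,V_1)^2\le s^2$. Then*
$$\mathbb E\Big(\frac1J\sum_j\varphi(\Pi,V_j)\Big)^2\le\frac{\mathbb E\,b(\Pi)^2}{J}+2s^2 .$$

*Proof.* The diagonal terms contribute at most the first summand.

For $i\ne j$, let $\mathbb Q$ be the law of $(V,\Pi)$ when terms $i$ and $j$ are omitted from every sum in step 3. Given $V$ and the past, this moves the mean of $(A,B)$ by at most $2\sqrt2/J$. The likelihood ratio of that step therefore has conditional second moment at most $\exp(8/(J\nu)^2)=\exp(1/(TI))$ under $\mathbb Q$. There are at most $TI$ steps, so the full ratio has second moment at most $e$.

Under $\mathbb Q$, the variables $\Pi,V_i,V_j$ are independent. Cauchy–Schwarz gives $\mathbb E[\varphi(\Pi,V_i)\varphi(\Pi,V_j)]\le\sqrt e\,s^2\le2s^2$. ∎

**Lemma 4.3 (Accuracy).** *Each round is skipped with probability at most $0.02$, and*
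$$\mathbb E\big[\|y_{I+1}-\theta\|^2;\ \text{not skipped}\big]\le(14\alpha)^2.$$

*Proof.* Let $e_l^2=\mathbb E[\|y_l-\theta\|^2;\ y_l\text{ is defined}]$. By Lemma 4.1(a), $e_1\le R_1/400$. When $y_{l+1}$ is defined, $B\ge1/2$ and
$$B(y_{l+1}-\theta)=\frac1J\sum_j\lambda_j(Y_j-\theta)+Z_0(y_l-\theta)+R_lZ .$$
Take the inner product with the unit vector $v$ along $y_{l+1}-\theta$, which is a function of $\Pi$. Apply Lemma 4.2 to $\varphi=\lambda_j\langle v,Y_j-\theta\rangle$, set to zero when $v$ is undefined. We may take $b=R_l+\|y_l-\theta\|$ and $s^2=16\alpha^2$. If $e_l\le R_l$, this yields
$$e_{l+1}\le2\Big(\sqrt{32}\,\alpha+\frac{R_l+e_l}{\sqrt J}+\nu e_l+\nu\sqrt k\,R_l\Big)\le12\alpha+\frac{R_l}{200\sqrt{kI}} .$$
By induction, $e_l/R_l\le0.03\cdot2^{l-I}+0.01/\sqrt I$ for $2\le l\le I$, and $e_{I+1}\le14\alpha$.

The probability that some $y_l$ with $l\le I$ is defined and farther than $R_l/2$ from $\theta$ is at most $\sum_l4e_l^2/R_l^2\le0.011$.

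Let $\mathcal E_l$ be the event that $y_l$ is defined and within $R_l/2$ of $\theta$. By Lemma 4.1(b) and Chebyshev's inequality, Lemma 4.2 applies to $\varphi=\mathbf 1_{\mathcal E_l}(1-\lambda_j)$ with $b=1$ and $s^2=64k\alpha^2/R_l^2$. Hence
$$\sum_l\mathbb P(\mathcal E_l,\ B<1/2)\le4\sum_l\Big(\frac1J+\frac{128k\alpha^2}{R_l^2}+\nu^2\Big)\le0.005 .$$
Adding the two probabilities proves the claim. ∎

### 4.3 Main Result

**Theorem 4.1.** *Under Assumptions 1–5, in every dimension, FedRLW succeeds with probability at least $3/4$. It uses $T$ rounds and*
$$n=J\Big\lceil\frac{\sigma^2}{\alpha^2}\Big\rceil=O\Big(\Big\lceil\frac{\sigma^2}{\varepsilon^2}\Big\rceil\,kI\sqrt T\Big)$$
*proxy samples. If $m\ge\kappa\zeta^2/\varepsilon^2$, then $I=O(1)$.*

*Proof.* In a round that is not skipped, put $d^t=\sum_c\beta_cg_c$. Smoothness gives
$$F(w^{t+1})\le F(w^t)-\frac1{2L}\big(\|\nabla F(w^t)\|^2-\|d^t-\nabla F(w^t)\|^2\big).$$
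By Lemmas 4.1(c) and 4.3, $\mathbb E[\|d^t-\nabla F(w^t)\|^2;\text{ not skipped}]\le(31\alpha)^2$. Summing over rounds,
$$\frac1T\sum_t\mathbb E\big[\|\nabla F(w^t)\|^2;\ \text{round }t\text{ not skipped}\big]\le\frac{2L\Delta}T+961\alpha^2<\frac{\varepsilon^2}{10}.$$
By Markov's inequality and Lemma 4.3, the failure probability is at most $0.1+0.02$. ∎

**Remark 4.1 (Proxy shift).** The proof uses the bias of the proxy gradient only after multiplication by $U^\top$. A shift of any size is therefore harmless if it is orthogonal to the directions in which the clients disagree.

## 5. Lower Bound on the Proxy Size

The hard objective requires the server to find $T$ hidden directions in order. For each one, the cohort reveals a $k$-dimensional subspace, and only the proxy set can locate the direction within it. A broadcast that makes progress is then correlated with the proxy samples, so the scheduler can trace them. It chooses later subspaces in which the traced samples carry no information.

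In this section $T$, $k$ and the other symbols of Algorithm 1 are redefined. The letters $c,C$ denote positive absolute constants. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi(t)+\chi(1-t)=1$.

### 5.1 A Chain with Small Gradients

Take a complete binary tree of height $h\ge1$ with $T=2^h$ leaves, and put $M=2(h+1)$. Number the nodes $1,\dots,2T-1$ in post-order: left subtree, right subtree, then the node itself.

A node $i$ of height $l$ has scale $r_i=70(l+1)2^l$. Let $\mathcal A(i)$ be the set of nodes $j<i$ whose parent is at least $i$. It is an antichain of at most $h+1$ nodes. Define
$$\psi_i(t)=\int_{-\infty}^t\chi(a+2)\chi(r_i-1-a)\,da .$$
Then $0\le\psi_i\le r_i$ and $\psi_i(0)=3/2$. Moreover, $\psi_i'=1$ on $[-1,r_i-2]$, and $\psi_i\ge r_i-1$ to the right of that interval. Set
$$H_i(x)=\psi_i(x_i)+M\sum_{j\in\mathcal A(i)}\psi_j(x_j)-12Mi,\qquad H(x)=\log\sum_ie^{H_i(x)} .$$

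**Lemma 5.1.** *For all $x\in\mathbb R^{2T-1}$:*

*(a) $H(x)-H(0)\le70M^2T$.*

*(b) $\nabla H\ge0$, $\|\nabla H\|_1\le M^2$, and $|v^\top\nabla^2H\,v'|\le CM^4\|v\|_\infty\|v'\|_\infty$.*

*(c) If $x_j=0$ for all $j\ge i$, then $\sum_{j>i}\partial_jH(x)\le e^{-8M}$.*

*(d) If all $x_j\ge-1$ and $x_{\rm root}\le1$, then some $j$ has $x_j\le r_j$ and $\partial_jH(x)\ge1/M$.*

*Proof.* Let $\pi_i=e^{H_i-H}$, a probability distribution on the nodes.

(a) A parent's scale is at least the sum of its children's scales. So the scales of an antichain sum to at most $r_{\rm root}=35MT$, and $H_i(x)-H_i(0)\le(M+1)r_{\rm root}$ for every $i$.

(b) The coefficients of the $\psi$'s in each $H_i$ sum to at most $M^2$. Now use $\nabla H=\mathbb E_\pi\nabla H_i$ and $\nabla^2H=\mathbb E_\pi\nabla^2H_i+\operatorname{Cov}_\pi(\nabla H_i)$.

(c) Since $\mathcal A(j+1)\subseteq\mathcal A(j)\cup\{j\}$, we have $H_{j+1}-H_j\le-10M$ for $j\ge i$. Coordinates beyond $i$ occur only in the terms $H_j$ with $j>i$. The sum is therefore at most $2M^2e^{-10M}\le e^{-8M}$.

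(d) Call $j$ *saturated* if $x_j>r_j-2$. The root is not saturated.

Let $j$ be saturated with height $l$, and let $i$ lie in its subtree. The sets $\mathcal A(j+1)$ and $\mathcal A(i)$ agree outside that subtree. Inside it, the first is $\{j\}$. The second is an antichain of proper descendants of $j$, with total scale at most $r_j-70\cdot2^l$. Since $r_j\le35M2^l$ and $j+1-i\le2^{l+1}$,
$$H_{j+1}-H_i\ge M(70\cdot2^l-1)-r_j-24M2^l\ge10M .$$
Thus the subtree of a saturated node has $\pi$-mass at most $2Te^{-10M}<1/M$.

An unsaturated node $j$ has $\partial_jH=\pi_j+M\pi\{i:j\in\mathcal A(i)\}$. Suppose all these derivatives are below $1/M$. Then every single node has mass below $1/M$. Also, each internal node has a child subtree of mass below $1/M$. This is the left subtree if the left child is saturated. Otherwise it is the right subtree, because the left child lies in $\mathcal A(i)$ for every $i$ in the right subtree.

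Descend from the root to a leaf, always entering the other subtree. This bounds the total mass by $(2h+1)/M<1$, a contradiction. ∎

### 5.2 The Data Distribution

Fix integers $Q\ge2$, $n_0\ge1$ and $k\ge2$ with $2\rho k\le m$, and fix $\gamma\in(0,1]$. We work at accuracy $\varepsilon=1/(5M)$ and rescale at the end. For a small absolute constant $c_0$ and a large one $C_0$, put
$$\delta=c_0M^{-6},\qquad\tau=\frac{c_0\delta}{\sqrt{\log(TQ)}},\qquad D=\big\lceil(n_0TQ/\tau)^{C_0}\big\rceil,\qquad N=1000T(D+2M)^M .$$

A model $w$ has one block $w_i\in\mathbb R^D$ per node. Draw independent $u_i\sim\mathcal N(0,\mathrm{Id}/D)$ and $\xi_{a,i}\sim\mathcal N(0,\mathrm{Id})$. The *population* consists of $N$ records $z_a$ with blocks
$$z_{a,i}=u_i+(\tau/r_i)\,\xi_{a,i} .$$
Define soft projections and a regularizer by
$$\phi_i(v)=\frac v{\|v\|}\int_0^{\|v\|}\chi\Big(2-\frac t{2r_i}\Big)dt,\qquad\Psi(w)=\frac1{4M}\sum_i\int_0^{\|w_i\|}\chi(2t)\,dt .$$
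The map $\phi_i$ is the identity for $\|v\|\le2r_i$ and has zero radial derivative for $\|v\|\ge4r_i$. It satisfies $\|\phi_i\|\le3r_i$, $\|\phi_i'\|\le1$ and $\|\phi_i''\|\le C$. Its Jacobian is symmetric, with tangential eigenvalue at least $3/4$ when $\|v\|\le4r_i$.

Let $\mathcal D$ return a uniformly random record with probability $\gamma$, and a blank symbol $\bot$ otherwise. The loss is
$$\ell(w;z)=\Psi(w)-\gamma^{-1}H\big((\langle z_i,\phi_i(w_i)\rangle)_i\big),\qquad\ell(w;\bot)=\Psi(w).$$
Set $F=\mathbb E_{\mathcal D}\ell$, so the proxy is unbiased. Also put $x_i(w)=\langle u_i,\phi_i(w_i)\rangle$ and $F_0=\Psi-H\circ x$.

Let $\mathcal G$ be the event that, for all $i$ and all unit vectors $v$,
$$0.9\le\|u_i\|\le1.1,\qquad\frac1N\sum_a\langle\xi_{a,i},v\rangle^M\le M^{M/2}.$$

**Lemma 5.2.** *We have $\mathbb P(\mathcal G)\ge0.98$. On $\mathcal G$:*

*(a) Assumptions 1 and 2 hold with $L=CM^4$, $\Delta=70M^2T$ and $\sigma^2=CM^4/\gamma$.*

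*(b) $\|\nabla F-\nabla F_0\|\le CM^5\tau$ everywhere.*

*(c) If $x_{\rm root}(w)\le1$, then $\|\nabla F(w)\|>\varepsilon$.*

*Proof.* The tensor $\frac1N\sum_a\xi_{a,i}^{\otimes M}$ has mean squared Frobenius deviation at most $(D+2M)^M/N$ from its expectation. So with probability at least $0.998$, the deviation is at most $1$ for all $i$. The moment condition follows because $(M-1)!!+1\le M^{M/2}$. Chebyshev's inequality handles the norms $\|u_i\|$.

On $\mathcal G$, since $(2T)^{1/M}=\sqrt2$, all vectors $v_i$ satisfy
$$\Big(\frac1N\sum_a\max_i\langle\xi_{a,i},v_i\rangle^2\Big)^{1/2}\le\sqrt{2M}\,\max_i\|v_i\| .\tag{1}$$

(a), (b) Let $x^a(w)$ be the argument of $H$ for record $a$, and use dots for derivatives along a unit direction. By (1), the $\ell_\infty$ norms of $x^a-x$, $\dot x^a-\dot x$ and $\ddot x^a-\ddot x$ have root mean square at most $C\tau\sqrt M\le C$ over $a$. Also $\|\dot x\|_\infty,\|\ddot x\|_\infty\le C$.

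The first two derivatives of $H(x^a)$ are
$$\langle\nabla H,\dot x^a\rangle\qquad\text{and}\qquad(\dot x^a)^\top\nabla^2H\,\dot x^a+\langle\nabla H,\ddot x^a\rangle .$$
Lemma 5.1(b) now gives $L$, $\sigma^2$ and part (b). Lemma 5.1(a) gives $\Delta$. The records are bounded on $\mathcal G$, which gives a finite $L'$.

(c) Suppose some $\|w_i\|\ge4r_i$ or some $x_i<-1$. Since $\partial_iH\ge0$, the radial derivative of $F_0$ in block $i$ is then at least $1/(4M)$.

Otherwise take $j$ from Lemma 5.1(d). Either $\phi_j'=\mathrm{Id}$, or $\|\phi_j(w_j)\|\ge2r_j$ and the radial component of $u_j$ has size at most $1/2$. In both cases
$$\|\phi_j'u_j\|\ge\tfrac34\sqrt{0.81-0.25}>\tfrac12 .$$
Block $j$ of $\nabla F_0$ thus has norm at least $\frac1{2M}-\frac1{4M}=\frac1{4M}$. Part (b) finishes the proof. ∎

### 5.3 The Scheduler

Call the server's broadcasts and its final output *queries*, and suppose there are at most $Q$. We first define an *ideal* scheduler, which ignores Assumptions 3 and 4.

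It keeps a score for each record, initially zero, and a set $K$ of *traced* records, initially empty. It runs one stage per leaf. Let $i$ be the $t$-th leaf, and let $s=\tau/70$ be the noise level of a leaf block.

**Start of stage $t$.** Compute
$$\mu=\frac{\sum_{a\in K}z_{a,i}}{s^2D+|K|},\qquad\omega=\|u_i-\mu\| .$$
Draw a uniform unit vector $\theta\in\mathbb R^k$. Draw $U\in\mathbb R^{D\times k}$ uniformly among matrices with orthonormal columns such that
$$u_i=\mu+\omega U\theta .$$
Draw $\xi_0\sim\mathcal N(0,\mathrm{Id}_k)$, and put $\tilde\theta=\omega\theta+s\xi_0$ and $P_\theta=\mathrm{Id}-\theta\theta^\top$.

**Examining a query $w$.** Let $y(w)=U^\top\phi_i(w_i)/210$, so that $\|y(w)\|\le1$. If $|\langle y(w),\tilde\theta\rangle|\le\delta$, answer as follows. Let $x^\circ$ be $x(w)$ with all coordinates $j\ge i$ set to zero. Placing each vector in its own block, put
$$g^\circ=\nabla\Psi(w)-\sum_{j<i}\partial_jH(x^\circ)\,\phi_j'(w_j)u_j,\qquad A=2\sqrt{m/\kappa}.$$
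Deliver $m-2k$ copies of $g^\circ$ and the $2k$ vectors
$$g^\circ\pm A\,\partial_iH(x^\circ)\,\phi_i'(w_i)Ue_q,\qquad q=1,\dots,k,\tag{2}$$
where $e_q$ is the $q$-th coordinate vector.

**End of stage $t$.** If instead $|\langle y(w),\tilde\theta\rangle|>\delta$, choose $y_t=\pm y(w)$ with $\langle y_t,\tilde\theta\rangle>\delta$, and put $b_t=UP_\theta y_t$. Add $\langle b_t,\xi_{a,i}\rangle$ to the score of each $a\notin K$. Move into $K$ every record whose score exceeds
$$\Gamma=\sqrt{2T\log(100N)} .$$
Then start the next stage and examine the same query again. The ideal interaction stops if stage $T$ ends.

The *real* scheduler simulates the ideal one. Once an answer would violate Assumption 3 or 4, or stage $T$ has ended, it delivers $m$ copies of $\nabla F(w)$ from then on. It always satisfies Assumptions 3–5.

### 5.4 Key Technical Bounds

Fix the server's randomness and the record indices drawn for $V$. Let $S$ be the set of these indices, and assume $|S|\le n_0$. Probabilities refer to the ideal interaction and are taken over the population and the scheduler's randomness.

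Within a stage, the answers do not involve $\xi_0$. The examined queries are therefore a prefix of the list of queries that would be made if the stage never ended. That list has length at most $Q$. Together with $U$ and $\theta$, it is independent of $\xi_0$. Hence, with maxima over the queries examined in one stage,
$$\mathbb E\max_w|\langle y(w),\xi_0\rangle|\le\sqrt{2\log2Q},\qquad\mathbb E\max_w|\langle P_\theta y(w),\xi_0\rangle|\le\sqrt{2\log2Q}.\tag{3}$$

**Lemma 5.3 (Valid answers).** *With probability at least $0.9$, the event $\mathcal G$ holds and, in every stage with leaf $i$:*

1. *$K\subseteq S$ and $\|\mu\|\le\delta$, so that $\omega\in[1/2,2]$;*
2. *every examined query has $s|\langle y(w),\xi_0\rangle|\le\delta$;*
3. *every examined query has $|x_j(w)|\le\delta$ for all $j>i$.*

*On this event every ideal answer satisfies Assumptions 3 and 4.*

*Proof.* Let $a\notin S$. If $a$ is untraced at the start of stage $t$, then $b_t$ is computed without using $\xi_{a,i}$. Its score is thus a martingale with conditionally Gaussian increments of variance at most $1$. It ever exceeds $\Gamma$ with probability at most $e^{-\Gamma^2/(2T)}=1/(100N)$. So $K\subseteq S$ throughout with probability at least $0.99$.

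When $K\subseteq S$, we have $\|\mu\|\le(s^2D)^{-1}\sum_{a\in S}\|z_{a,i}\|$. The right side has mean at most $n_0(1+s\sqrt D)/(s^2D)$. By the choice of $D$, it is at most $\delta$ for all leaves with probability at least $0.99$.

By the list argument above, item 2 fails with probability at most $2TQe^{-\delta^2/(2s^2)}\le0.01$.

Until a stage with leaf at least $j$ begins, the interaction depends on block $j$ only through $(z_{a,j})_{a\in S}$. Given these vectors, $u_j$ is Gaussian with covariance at most $\mathrm{Id}/D$, and its conditional mean has expected squared norm at most $n_0r_j^2/(\tau^2D)$. Each query made in this period therefore has
$$\mathbb E\,x_j(w)^2\le9r_j^2(1+n_0r_j^2/\tau^2)/D .$$
Chebyshev's inequality and a union bound give item 3 with probability at least $0.99$. With Lemma 5.2, this proves the probability bound.

We now check the answers. The cohort has mean $g^\circ$ and heterogeneity at most
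$$\frac{2k}mA^2M^4=\frac{8kM^4}\kappa=:\zeta^2 .$$
For each $q$, give weight $\omega|\theta_q|/A$ to the vector in (2) with the sign of $-\theta_q$. These weights total at most $\sqrt{k\kappa/m}\le1$. Spread the remaining weight uniformly over all $m$ vectors. The resulting $p$ has $m\|p\|^2\le1+m\omega^2/A^2\le\rho$, and
$$\sum_cp_cg_c=g^\circ-\partial_iH(x^\circ)\,\phi_i'(w_i)(u_i-\mu).$$
An answered query has
$$|x_i(w)|\le210\big(|\langle y,\tilde\theta\rangle|+s|\langle y,\xi_0\rangle|+\|\mu\|\big)\le630\delta,$$
so $\|x-x^\circ\|_\infty\le630\delta$. Lemmas 5.1(b), 5.1(c) and 5.2(b) give
$$\Big\|\sum_cp_cg_c-\nabla F(w)\Big\|\le CM^4\delta+M^2\delta+1.1e^{-8M}+CM^5\tau .$$
The constants here do not depend on $c_0$. For small $c_0$, the bound is at most $1/(500M)=\alpha$. ∎

Let $I_t$ indicate that stages $1,\dots,t$ all end and that each began with $K\subseteq S$ and $\omega\in[1/2,2]$. Write $K_t$ and $i_t$ for the traced set and the leaf of stage $t$. The total score gained by the proxy samples in that stage is recorded by
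$$X_t=I_t\sum_{a\in S\setminus K_t}\langle b_t,\xi_{a,i_t}\rangle .$$

**Lemma 5.4 (Progress exposes samples).** *If $\mathbb EI_T\ge1/4$ and $k\ge C\sqrt{\log Q}/(\tau\delta)$, then $\mathbb EX_t\ge c\tau\delta k$ for every $t$.*

*Proof.* The set $K_t$ may depend on the server's data in block $i=i_t$. We therefore fix a deterministic $K\subseteq S$ and define $\mu,\omega,U,\tilde\theta$ from this $K$ and the randomness of stage $t$.

Then $\mu=\mathbb E[u_i\mid(z_{a,i})_{a\in K}]$, and $u_i-\mu$ is an isotropic Gaussian independent of those records. By rotation invariance, $\theta$ is uniform and independent of $\big((z_{a,i})_{a\in K},\omega,U\big)$. For $a\in S\setminus K$ we have $z_{a,i}=\mu+\omega U\theta+s\xi_{a,i}$, with independent noise.

Let $\mathcal H$ be generated by all other blocks of the population and their vectors $u_j$, the randomness of earlier stages, $(z_{a,i})_{a\in S}$, $\omega$, $U$ and $\tilde\theta$. Given $\mathcal H$, the density of $\theta$ on the sphere is proportional to $e^{\langle\lambda,\theta\rangle}$, where
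$$\lambda=\frac\omega{s^2}\Big(\tilde\theta+\sum_{a\in S\setminus K}U^\top(z_{a,i}-\mu)\Big),\qquad P_\theta\lambda=\frac\omega sP_\theta\Big(\xi_0+\sum_{a\in S\setminus K}U^\top\xi_{a,i}\Big).$$
The spherical Laplacian of $\langle y,\theta\rangle$ is $-(k-1)\langle y,\theta\rangle$. Integration by parts therefore gives, for bounded $\mathcal H$-measurable $y$,
$$\mathbb E[\langle y,P_\theta\lambda\rangle\mid\mathcal H]=(k-1)\,\mathbb E[\langle y,\theta\rangle\mid\mathcal H].$$

Before stage $t$, the interaction uses block $i$ only through the server's records. During the stage, the answers and the stopping test use in addition only $U$ and $\tilde\theta$. So $y=\mathbf 1\{K_t=K\}\,I_t\,y_t\,s/\omega$ is $\mathcal H$-measurable. Apply the identity to this $y$ and sum over $K$:
$$\mathbb EX_t+\mathbb E[I_t\langle P_\theta y_t,\xi_0\rangle]=s(k-1)\,\mathbb E\big[I_t\langle y_t,\theta\rangle/\omega\big].$$
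When $I_t=1$,
$$\frac{\langle y_t,\theta\rangle}\omega=\frac{\langle y_t,\tilde\theta\rangle-s\langle y_t,\xi_0\rangle}{\omega^2}\ge\frac\delta4-4s|\langle y_t,\xi_0\rangle| .$$
Using $\mathbb EI_t\ge1/4$, (3), the choice of $\tau$ and the bound on $k$, we conclude that
$$\mathbb EX_t\ge s(k-1)\Big(\frac\delta{16}-4s\sqrt{2\log2Q}\Big)-\sqrt{2\log2Q}\ge c\tau\delta k.\qquad∎$$

**Lemma 5.5 (Total exposure).** $\ \sum_t\mathbb EX_t\le n_0\Gamma+C\sqrt{n_0T(k+n_0)}$.

*Proof.* For $a\in S$, the stages with $I_t=1$ and $a\notin K_t$ form an initial segment. Before the last of them, the score of $a$ is at most $\Gamma$. So $a$ contributes at most $\Gamma$ plus its last increment.

Let $\Xi_t$ be the maximum over $K\subseteq S$ of the operator norm of the matrix $[U^\top\xi_{a,i_t}]_{a\in S\setminus K}$, where $U$ is defined from $K$. Cauchy–Schwarz over the at most $n_0$ last increments gives
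$$\sum_tX_t\le n_0\Gamma+\Big(n_0\sum_t\Xi_t^2\Big)^{1/2}.$$
For fixed $K$, the matrix is standard Gaussian with $k$ rows and at most $n_0$ columns. Its norm exceeds $\sqrt k+\sqrt{n_0}+v$ with probability at most $e^{-v^2/2}$ [24]. A union bound over the at most $2^{n_0}$ sets $K$ gives $\mathbb E\Xi_t^2\le C(k+n_0)$. Jensen's inequality finishes the proof. ∎

### 5.5 Main Result

For general problem parameters, write
$$B_*=\frac{\sigma^2}{\varepsilon^2},\qquad k_*=\min\Big\{\frac m\rho,\frac{\kappa\zeta^2}{\varepsilon^2}\Big\},\qquad T_*=\frac{L\Delta}{\varepsilon^2},\qquad\Lambda=\log(8+Qk_*T_*).$$

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Suppose that $Q\ge2$, that $\min\{B_*,k_*,T_*\}\ge\Lambda^C$, and that*
$$n\le\Lambda^{-C}B_*k_*\sqrt{T_*} .$$
*Consider any randomized server that uses fewer than $Q$ rounds, with full access to $\ell$ and $V$ and unlimited computation. Then there are an instance and a scheduler satisfying Assumptions 1–5 on which it succeeds with probability below $1/2$. The proxy is unbiased, and the dimension is polynomial in $Qk_*T_*$.*

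*Proof.* By Lemmas 5.2 and 5.3, the construction has
$$\frac{L\Delta}{\varepsilon^2}\le C_1M^8T,\qquad\frac{\sigma^2}{\varepsilon^2}\le\frac{C_1M^6}\gamma,\qquad\frac{\kappa\zeta^2}{\varepsilon^2}=200M^6k$$
for an absolute constant $C_1$. Rescaling the loss and its argument preserves these ratios and can match any given $L$ and $\varepsilon$.

Let $T$ be the largest power of two with $C_1M^8T\le T_*$. Put $\gamma=C_1M^6/B_*$ and $k=\lfloor k_*/(200M^6)\rfloor$. Since $M=O(\Lambda)$, the hypotheses ensure $T\ge2$, $\gamma\le1$, $2\rho k\le m$, and the condition on $k$ in Lemma 5.4.

Let $n_0=\lfloor k\sqrt T/\Lambda^{C_2}\rfloor$. The quantities $1/\tau$, $1/\delta$ and $\log N$ are at most $\Lambda^{O(1)}$, uniformly in $C_2$. If $\mathbb EI_T\ge1/4$, Lemmas 5.4 and 5.5 give
$$c\tau\delta kT\le O\big(n_0\sqrt{T\log N}+\sqrt{n_0Tk}\big).$$
This is false for a large enough constant $C_2$. Fix such a $C_2$, and take $C$ large enough that $n_0\ge1$ and $n\le n_0/(20\gamma)$. Then $\mathbb EI_T<1/4$ whenever $|S|\le n_0$. Also $\mathbb P(|S|>n_0)\le0.05$ by Markov's inequality.

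Suppose the event of Lemma 5.3 holds and $I_T=0$. Then stage $T$ never ends, and the real and ideal interactions coincide. The output has $|x_{\rm root}(\hat w)|\le\delta$, so the server fails by Lemma 5.2(c).

Against the real scheduler, the probability that $\mathcal G$ holds and the server succeeds is therefore at most $0.05+0.1+0.25=0.4$. Since $\mathbb P(\mathcal G)\ge0.98$, some population in $\mathcal G$ has success probability below $1/2$. ∎

**Remark 5.1 (Dropouts suffice).** Every delivered vector is the exact gradient of an $L$-smooth local objective of the form $F+\langle v,\cdot\rangle$. No client needs to lie. The scheduler only decides which members of this fixed, infinite pool of clients are online.

## 6. Results and Discussion

Theorems 4.1 and 5.1 together give the characterization.

**Corollary 6.1 (Optimal proxy size).** *Suppose that $\kappa\le1$ or $m\ge\rho\kappa\zeta^2/\varepsilon^2$. Let the round budget be at least $\lceil10^4T_*\rceil$ and polynomial in $k_*T_*$, and let $\min\{B_*,k_*,T_*\}\ge\Lambda^C$. Under Assumptions 1–5, the smallest proxy size that guarantees success with probability $3/4$ in all dimensions is*
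$$\tilde\Theta\!\left(\frac{\sigma^2}{\varepsilon^2}\cdot\min\Big\{m,\frac{\kappa\zeta^2}{\varepsilon^2}\Big\}\cdot\frac{\sqrt{L\Delta}}\varepsilon\right),$$
*where $\tilde\Theta$ hides powers of $\log T_*$ and $\log(\kappa\zeta^2/\varepsilon^2)$.*

**Corollary 6.2 (Public proxy sets).** *Suppose that $\min\{B_*,k_*,T_*\}\ge\Lambda^C$ and that the scheduler may see $V$. Then for every $n$, every server using fewer than $Q$ rounds succeeds with probability below $1/2$ on some instance satisfying Assumptions 1–4. The dimension is polynomial in $nQT_*$.*

*Proof.* Take $n_0=\max\{n,1\}$ and let the scheduler use $K=S$ in every stage. Lemmas 5.3 and 5.4 still hold, but now $X_t=0$. Hence $\mathbb EI_T<1/4$, and the end of the proof of Theorem 5.1 applies. ∎

**Interpretation.** The first factor in Corollary 6.1 is the cost of estimating one gradient coordinate. The second is the number of coordinates that a cohort leaves uncertain, and it replaces the model dimension. The third is the cost of reuse. For large cohorts, with the other parameters fixed, the best attainable gradient norm decays as $n^{-1/5}$ up to logarithms.

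Three conclusions follow for this model.

- Restricting the proxy set to evaluation, as [1] does, costs at most logarithmic factors.
- The client updates are essential. Corollary 6.2 covers servers that ignore them, so training on the proxy set alone has no dimension-free guarantee.
- Secrecy matters. A proxy set from a public repository, one of the options suggested in [1], has no dimension-free guarantee against a scheduler who knows which samples it contains.

## 7. Conclusions and Future Scope

We determined, up to logarithmic factors, the size of a reused proxy set needed to correct adaptive participation bias in smooth nonconvex FL under Assumptions 1–5, in the range of Corollary 6.1. Noisy weights computed from validation losses attain it.

The lower bound is a worst-case statement. It uses an adaptive scheduler, the tolerance in Assumption 4, and rare informative samples whose individual losses are far less smooth than $F$. Smaller proxy sets may suffice for oblivious dropouts, convex objectives or light-tailed gradients, and [18] suggests that an improvement is possible in the last case. Finding the optimal sizes in those settings and evaluating FedRLW experimentally are natural next steps.
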